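# Sharp residual rates for mappings satisfying condition (E) in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a compact-valued self-mapping of a closed convex subset of an infinite-dimensional Hilbert space. Suppose that $T$ satisfies condition (E), $\mathfrak h(Tx,Ty)\le\|x-y\|+\mu\operatorname{dist}(x,Tx)$, with a known $\mu\in(0,1]$, that a fixed point lies within distance $R$ of the starting point, and that $Tp=\{p\}$ at every fixed point. We prove that the smallest residual which can be guaranteed with $n$ evaluations of $T$ has order $R(1/n+\sqrt{\mu/n})$. A strongly convergent algorithm attains it. For single-valued mappings, and $n$ sufficiently large depending on $\mu$, the optimal order is $R\mu^{-1}e^{-2/\mu^2}/\sqrt n$. Both results hold up to absolute constants, and the lower bounds cover randomized algorithms. In particular, the rate $1/n$ known for nonexpansive mappings is lost for every $\mu>0$.

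*Keywords:* Condition (E), set-valued mapping, Halpern iteration, oracle complexity, variational inequality.
*2020 MSC:* 47H09, 47H04, 47J26, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We write $K(C)$ for the family of nonempty compact subsets of $C$ and $\mathfrak h$ for the Hausdorff metric. The *residual* and the fixed point set of $T:C\to K(C)$ are
$$r(x)=\operatorname{dist}(x,Tx),\qquad F(T)=\{x\in C:r(x)=0\}.$$
The *endpoint condition* requires $Tp=\{p\}$ for all $p\in F(T)$. It is automatic for single-valued mappings.

**Definition 1.1.** The mapping $T$ satisfies *condition (E) with constant $\mu$* if
$$\mathfrak h(Tx,Ty)\le\|x-y\|+\mu\,r(x),\qquad x,y\in C.\tag{E}$$

This is the form given by Abkar and Eslamian [1] to a condition of García-Falset, Llorens-Fuster and Suzuki [7]. Vahidi [19] combined it with the endpoint condition to prove strong convergence of a viscosity scheme for equilibrium and fixed point problems. Such theorems suggest that (E) is as good as nonexpansiveness for computation. They give no rate, however, and the size of $\mu$ plays no role in them.

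Let $R$ be the distance from the starting point to $F(T)$. For single-valued nonexpansive mappings, Halpern's iteration [9] reaches a residual $O(R/n)$ in $n$ steps [11, 17], and this is optimal [16]. Diakonikolas [6] and Bravo, Cominetti and Lee [4] have extended this theory to certain expansive Lipschitz mappings. Their hypotheses do not cover (E), which allows discontinuities. Under (E), the best general bound known to us is $O(R/\sqrt n)$. It comes from Mann's iteration, uses only quasi-nonexpansiveness, and does not improve as $\mu\to0$.

We determine what the passage from nonexpansiveness to (E) costs. An algorithm knows $C$, $x_0\in C$, $\mu$ and $n$. It chooses $n$ query points adaptively and receives the whole set $Tx$ at each. Let $r_n^*$ be the least residual among these points, and put
$$\mathcal R_n(\mu)=\inf_{\text{algorithms}}\ \sup_{C,\,T,\,x_0\notin F(T)}\ \frac{r_n^*}{\operatorname{dist}(x_0,F(T))}.$$
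The infimum is over deterministic algorithms. The mappings $T:C\to K(C)$ satisfy (E), the endpoint condition and $F(T)\ne\emptyset$. Define $\mathcal R^1_n(\mu)$ in the same way for single-valued mappings. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

For infinite-dimensional $\mathcal H$ and $0<\mu\le1$, we prove
$$\mathcal R_n(\mu)\asymp\frac1n+\sqrt{\frac\mu n}\qquad(n\ge1),\tag{1.1}$$
$$\mathcal R^1_n(\mu)\asymp\frac{e^{-2/\mu^2}}{\mu\sqrt n}\qquad(n\ge n_0(\mu)).\tag{1.2}$$
We also locate the transition in the single-valued case. If $\mu\to0$ and $\mu^2\log n\to s\in(0,\infty)$, then
$$\mathcal R^1_n(\mu)=n^{-\min\{1,\ 1/2+2/s\}+o(1)}.\tag{1.3}$$
Thus Halpern's exponent survives until $n\asymp1/\mu$ for set-valued mappings, and until $\log n\sim4/\mu^2$ for single-valued ones.

Several ingredients are known. We use Halpern steps with a fixed parameter, as in [6], Nadler's selection [14], and the projection step of Haugazeau [10] and Solodov and Svaiter [18]. We also use recursive regularization [3, 5] and the resisting oracle method [15, 20]. Mappings with residual bounded away from zero go back to the minimal displacement problem [8, 12]. The sharp dependence on $\mu$ comes from a Fourier analysis of a Mann process [13] with harmonic weights (Lemma 2.2) and from two explicit families of mappings (Lemmas 4.3 and 4.4).

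## 2. Preliminaries

From now on $0<\mu\le1$, and $P_Q$ is the metric projection onto a closed convex set $Q$. The first lemma is known [2]. We include its short proof.

**Lemma 2.1.** *Let $T:C\to K(C)$ satisfy (E) and the endpoint condition. Then:*

1. *$\|u-p\|\le\|y-p\|$ whenever $p\in F(T)$ and $u\in Ty$;*
2. *$F(T)$ is closed and convex;*
3. *if $y_k\rightharpoonup v$ and $r(y_k)\to0$, then $v\in F(T)$.*

*Proof.* Part 1 is (E) with $x=p$. Conversely, a point $p\in C$ satisfying all the inequalities in part 1 is fixed, as the choice $y=p$ shows. Hence $F(T)$ is an intersection of closed convex sets.

For part 3, (E) gives $\operatorname{dist}(y_k,Tv)\le\|y_k-v\|+(1+\mu)r(y_k)$. By compactness, some $w\in Tv$ satisfies $\|y_k-w\|\le\|y_k-v\|+o(1)$ along a subsequence. Since $\|y_k-w\|^2=\|y_k-v\|^2+\|v-w\|^2+o(1)$, we get $w=v$. □

In the rest of this section, $T:C\to C$ is single-valued and satisfies (E). For $z\in C$ and $0<t\le1/2$, put
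$$S_{z,t}\,x=tz+(1-t)Tx,\qquad w(t)=\frac1{\mu^2}-1-\frac14\log\frac2t .$$
Given an integer $L\ge2$, let $N=L^2$ and $H_L=\sum_{k=1}^L1/k$. Set $u_j=z$ for $j\le0$ and
$$x_j=\frac1{H_L}\sum_{k=1}^L\frac{u_{j-k}}k,\qquad u_j=S_{z,t}\,x_j,\qquad 1\le j\le N.\tag{2.1}$$

**Lemma 2.2.** *Suppose that $z$ lies in a convex $S_{z,t}$-invariant set $Q\subset C$ of diameter at most $D$. Define*
$$\delta_L=(1-t)\mu\Big(\frac1N\sum_{j=1}^Nr(x_j)^2\Big)^{1/2},\qquad \Phi_L(y)=\Big(\frac1N\sum_{j=1}^N\|y-u_j\|^2\Big)^{1/2}.$$
*Then*
$$\Phi_L(S_{z,t}\,y)\le(1-t)\Phi_L(y)+\delta_L+DL^{-1/2},\qquad y\in C,\tag{2.2}$$
$$w(t)\,\delta_L^2\le t^2\Phi_L(z)^2+\varepsilon(L,t)D^2,\tag{2.3}$$
*where $\varepsilon(L,t)$ depends only on $L$ and $t$ and tends to $0$ as $L\to\infty$.*

*Proof.* The case $D=0$ is trivial, so we rescale to $D=1$. Write $q=1-t$ and $\delta=\delta_L$. Every $o(1)$ below is bounded by a function of $L$ and $t$ alone. All $x_j$ and $u_j$ lie in $Q$, and
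$$q(Tx_j-x_j)=u_j-qx_j-tz.\tag{2.4}$$
These vectors have norm at most $1$, so $\delta\le1$.

Regard $x=(x_j)$ and $u=(u_j)$ as functions on $\mathbb Z/N\mathbb Z$, with the mean-square norm $\|\cdot\|_2$. Let $\tilde x$ be the cyclic convolution of $u$ with the weights in (2.1). Since $x_j=\tilde x_j$ for $j>L$, we have $\|x-\tilde x\|_2\le L^{-1/2}$. Convexity gives $\|y-\tilde x\|_2\le\Phi_L(y)$. Now (2.2) follows by taking norms in
$$\|S_{z,t}\,y-u_j\|\le q\|y-x_j\|+q\mu\,r(x_j).$$

*Step 1: the multiplier is almost real.* In the complexification of $\mathcal H$, expand $u_j=\sum_\xi\hat u_\xi e^{\mathrm ij\xi}$, with frequencies $\xi\in(-\pi,\pi]$. Put
$$\lambda_\xi=\min\Big\{1,\frac{\log(\pi/|\xi|)}{\log L}\Big\},\qquad\lambda_0=1.$$
Uniformly in $\xi$,
$$\sum_{k=1}^L\frac{e^{-\mathrm ik\xi}}k=\lambda_\xi\log L+O(1).$$
Indeed, replacing the exponential by $1$ for $k\le\pi/|\xi|$ causes an error of at most $\pi$. The remaining terms have a bounded sum by Abel summation. Hence the sequence $x^\circ$ with coefficients $\lambda_\xi\hat u_\xi$ satisfies $\|x-x^\circ\|_2=o(1)$.

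Put $\kappa_\xi=q\lambda_\xi$ and $\gamma_\xi=\|\hat u_\xi\|^2$. All sums below are over $\xi\ne0$, so $\sum\gamma_\xi\le1$. By (2.4), Parseval's identity and $\|\hat u_0-z\|\le\Phi_L(z)$,
$$\frac{\delta^2}{\mu^2}\le t^2\Phi_L(z)^2+\sum(1-\kappa_\xi)^2\gamma_\xi+o(1).\tag{2.5}$$
Direct integration gives
$$\sum(1-\kappa_\xi)^2\gamma_\xi=\int_0^1f(\sigma)\,d\sigma,\qquad f(\sigma)=\sum\Big(1-\frac{\kappa_\xi^2}{\sigma^2}\Big)_+\gamma_\xi .\tag{2.6}$$

*Step 2: condition (E) at a random lag.* Let $h$ be a random integer and $\psi_\xi=1-\mathbb E\cos(h\xi)$. Apply (E) to $x_j$ and $x_{j+h}$, and take mean-square norms in $j$ and $h$. This gives
$$\Big(\sum\psi_\xi\gamma_\xi\Big)^{1/2}\le\Big(\sum\psi_\xi\kappa_\xi^2\gamma_\xi\Big)^{1/2}+c,\qquad c=\frac{\delta+2\|x-x^\circ\|_2}{\sqrt2}.$$
Since $(a+c)^2\le a^2/\sigma^2+c^2/(1-\sigma^2)$, we obtain
$$\sum\psi_\xi\Big(1-\frac{\kappa_\xi^2}{\sigma^2}\Big)\gamma_\xi\le\frac{c^2}{1-\sigma^2},\qquad0<\sigma<1.\tag{2.7}$$

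First take $h$ uniform modulo $N$, so that $\psi_\xi=1$ for $\xi\neq0$, and take $\sigma^2=q$. Because $1-\kappa^2/q\ge(1-\kappa^2)/2$ for $0\le\kappa\le q$, (2.7) gives $f(1)\le2c^2/t$. As $f$ is nondecreasing,
$$\int_q^1f\le2c^2.\tag{2.8}$$

Next let $0<\sigma<q$ and $\ell=L^{\sigma/q}$. Let $h$ be the difference of two independent uniform elements of $\{1,\dots,\lceil\ell\rceil\}$. With $v=\ell|\xi|/\pi$, we have
$$0\le\psi_\xi\le5v^2,\qquad0\le1-\psi_\xi\le v^{-2},\qquad|\kappa_\xi-\sigma|\le\frac{|\log v|}{\log L}.$$
Moreover, $\kappa_\xi<\sigma$ exactly when $v>1$. Therefore
$$\Big(1-\frac{\kappa_\xi^2}{\sigma^2}\Big)_+-\psi_\xi\Big(1-\frac{\kappa_\xi^2}{\sigma^2}\Big)\le\frac{10\min\{v,1/v\}^2|\log v|}{\sigma^2\log L}\le\frac2{\sigma^2\log L}.$$
Using (2.7) and $f\le1$, we get
$$f(\sigma)\le\frac{c^2}{1-\sigma^2}+\min\Big\{1,\frac2{\sigma^2\log L}\Big\}.$$
Integrating over $(0,q)$ and adding (2.8) yields
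$$\int_0^1f\le c^2\Big(\frac12\log\frac2t+2\Big)+o(1)=\delta^2\Big(\frac14\log\frac2t+1\Big)+o(1).$$
Together with (2.5) and (2.6), this proves (2.3). □

The contraction principle does not apply to $S_{z,t}$. The next lemma supplies a function that takes the place of the distance to its fixed point.

**Lemma 2.3.** *Assume $F(T)\neq\emptyset$ and $w(t)\ge4$, and put $\omega=w(t)^{-1/2}\le1/2$. For every $z\in C$ there is a convex $1$-Lipschitz function $\Phi=\Phi_{z,t}:\mathcal H\to[0,\infty)$ such that, for $x,y\in C$,*
$$\|x-y\|\le\Phi(x)+\Phi(y),\qquad\Phi(S_{z,t}\,y)\le(1-t)\Phi(y)+\omega t\,\Phi(z).\tag{2.9}$$
*Consequently, for $i\ge0$,*
$$\|S_{z,t}^iz-z\|\ge(1-\omega)\big(1-(1-t)^i\big)\Phi(z).\tag{2.10}$$
*Moreover, there is $L(t)$, depending only on $t$, such that (2.1) with $L=L(t)$ gives*
$$\min_{1\le j\le N}r(x_j)\le4t\,\Phi(z)/\mu.\tag{2.11}$$

*Proof.* Fix $p\in F(T)$. Apply Lemma 2.2 to $Q=\{y\in C:\|y-p\|\le\|z-p\|\}$ and set $\Phi=\limsup_L\Phi_L$. Convexity, the Lipschitz bound and the first inequality in (2.9) pass from $\Phi_L$ to $\Phi$. By (2.3), $\limsup\delta_L\le\omega t\Phi(z)$, so (2.2) gives the second inequality. Iterating it and using $\|y-z\|\ge\Phi(z)-\Phi(y)$ proves (2.10).

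By (2.9), the convex set $\{y\in C:\Phi(y)\le\Phi(z)\}$ is invariant and has diameter at most $D=2\Phi(z)$. Apply Lemma 2.2 to this set, with $L(t)$ chosen so that $\varepsilon(L(t),t)\le3t^2$. Since $\Phi_L(z)\le D$, (2.3) gives $\delta_L\le tD$. This implies (2.11). □

## 3. Algorithms and their convergence analysis

We begin with set-valued mappings. Put
$$t_*=\min\{1,100\mu\},\qquad t_k=\max\{2^{-k},t_*\},\qquad I_k=\lceil4/t_k\rceil .$$
Let $y_0=z_0=x_0\in C$ and $u_0\in Ty_0$. Given $(y_k,u_k,z_k)$, set $(y_{k,0},u_{k,0})=(y_k,u_k)$ and compute
$$\begin{cases}
y_{k,i+1}=t_kz_k+(1-t_k)u_{k,i},\\
u_{k,i+1}\in\operatorname{argmin}\{\|u-u_{k,i}\|:u\in Ty_{k,i+1}\},\qquad 0\le i<I_k,\\
(y_{k+1},u_{k+1})=(y_{k,I_k},u_{k,I_k}),\\
C_k=\{v\in C:\|u_{k+1}-v\|\le\|y_{k+1}-v\|,\ \langle x_0-z_k,v-z_k\rangle\le0\},\\
z_{k+1}=P_{C_k}x_0 .
\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Let $T:C\to K(C)$ satisfy (E) with $0<\mu\le1$ and the endpoint condition. Assume $F(T)\ne\emptyset$ and put $R=\operatorname{dist}(x_0,F(T))$. Then the sequences $\{y_k\}$ and $\{z_k\}$ in (3.1) converge strongly to $P_{F(T)}x_0$. For every $n\ge1$, the first $n$ evaluations of $T$ give*
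$$r_n^*\le260R\Big(\frac1n+\sqrt{\frac\mu n}\Big).$$

*Proof.* Lemma 2.1 and the variational characterization of the projection show inductively that $F(T)\subset C_k$. Hence (3.1) is well defined and $\|z_k-x_0\|\le R$. With $d_k=\|z_{k+1}-z_k\|$, the second constraint in $C_k$ gives $\|z_{k+1}-x_0\|^2\ge\|z_k-x_0\|^2+d_k^2$. Thus $\sum d_k^2\le R^2$. Define
$$M_k=\|y_k-u_k-t_k(z_k-u_k)\|+t_k\|z_k-u_k\|\ \ge\ \|y_k-u_k\|.$$

*The inner loop.* Fix $k$, write $t=t_k$, and put
$$s_i=\|y_{k,i}-u_{k,i}-t(z_k-u_{k,i})\|,\qquad g_i=s_i+t\|z_k-u_{k,i}\|.$$
Then $g_0=M_k$ and $r(y_{k,i})\le g_i$. For $i<I_k$ we have $s_i=\|y_{k,i+1}-y_{k,i}\|$, so (E) gives $\|u_{k,i+1}-u_{k,i}\|\le s_i+\mu g_i$. Since $s_{i+1}=(1-t)\|u_{k,i+1}-u_{k,i}\|$, it follows that
$$s_{i+1}\le(1-t)(s_i+\mu g_i),\qquad g_{i+1}\le(1+\mu)g_i .$$
If $t=1$, then $s_{I_k}=0$. Otherwise $\mu/t\le1/100$ and $4/t\le I_k\le5/t$. In both cases
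$$s_{I_k}\le\Big(e^{-4}+\frac{e^{1/20}}{100}\Big)M_k\le\frac{M_k}{30}.$$

*The projection step.* Write $y=y_{k+1}$, $u=u_{k+1}$ and $a=y-u-t(z_{k+1}-u)$. Then $\|a\|\le M_k/30+td_k$. The first constraint in $C_k$ gives $2\langle y-u,z_{k+1}-u\rangle\le\|y-u\|^2$. Hence $\langle y-u,a\rangle\ge\frac12\|y-u\|^2$, and so
$$\|y-u\|\le2\|a\|,\qquad t\|z_{k+1}-u\|\le3\|a\|.$$
With $\lambda=t_{k+1}/t\in[1/2,1]$,
$$M_{k+1}=\|\lambda a+(1-\lambda)(y-u)\|+\lambda t\|z_{k+1}-u\|\le(2+2\lambda)\|a\|\le6\lambda\|a\|.$$
Therefore $M_{k+1}/t_{k+1}\le\frac15M_k/t_k+6d_k$. As $t_0=1$ and $M_0=\|x_0-u_0\|\le2R$, Young's convolution inequality yields
$$\sum_{k\ge0}(M_k/t_k)^2\le(5/4)^2(4R^2+36R^2)\le64R^2.\tag{3.2}$$

*The rate.* Let $y_k$ be the last outer iterate reached within $n$ evaluations. Let $m$ be the number of indices $j\le k$ with $t_j=t_*$. Then
$$n\le\sum_{j\le k}I_j\le10/t_k+5m/t_*,$$
so $t_k\le20/n$ or $m\ge nt_*/10$. In the first case (3.2) gives $r(y_k)\le160R/n$. In the second it gives $r_n^*\le8Rt_*/\sqrt m\le260R\sqrt{\mu/n}$.

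*Strong convergence.* By (3.2), $r(y_k)\to0$ and $y_k-z_k\to0$. By Lemma 2.1, every weak cluster point of $\{z_k\}$ is a fixed point. It lies within distance $R$ of $x_0$, so it equals $P_{F(T)}x_0$. Weak convergence and $\|z_k-x_0\|\le R$ now imply strong convergence. □

For single-valued mappings, Lemma 2.3 permits an exponentially smaller parameter $t$. Suppose that $\mu\le1/3$ and $n\ge16$. Let $J\ge1$ be the largest integer with
$$2^J\le\min\Big\{\frac n8,\ \frac12e^{4/\mu^2-20}\Big\},$$
and put $t=2^{-J}$, $I=2/t$ and $m=\lfloor nt/8\rfloor$. Then $w(2^{-j})\ge4$ for $1\le j\le J$.

**Stage 1.** Starting from $z_0=x_0$, compute for $0\le k<m$
$$z_{k+1}=S_{z_k,t}^{\,I}z_k,\qquad \sigma_k=t\sum_{i=1}^I(1-t)^{I-i}\|S_{z_k,t}^{\,i}z_k-z_k\|^2 .$$
Let $\bar z$ be a point $z_k$ with least $\sigma_k$. Then perform one of the following.

**Stage 2a.** Put $v_J=\bar z$. For $j=J,\dots,2$, obtain $v_{j-1}$ by applying $S_{v_j,2^{-j}}$ to $v_j$ exactly $(J-j+1)2^j$ times. Evaluate $T$ at $v_1$.

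**Stage 2b.** Run (2.1) with $z=\bar z$ and $L=L(t)$.

If $\mu>1/3$ or $n<16$, use (3.1) instead.

**Theorem 3.2.** *Let $T:C\to C$ satisfy (E) with $0<\mu\le1$. Assume $F(T)\ne\emptyset$ and put $R=\operatorname{dist}(x_0,F(T))$.*

(a) *For every $n\ge1$, the method with Stage 2a uses at most $n$ evaluations and gives*
$$r_n^*\lesssim\min\{n,e^{4/\mu^2}\}^{26\mu}\,R\Big(\frac1n+\frac{e^{-2/\mu^2}}{\sqrt n}\Big).$$

(b) *There is $n_0(\mu)$, depending only on $\mu$, such that for $n\ge n_0(\mu)$ the method with Stage 2b uses at most $n$ evaluations and gives*
$$r_n^*\lesssim\frac{R\,e^{-2/\mu^2}}{\mu\sqrt n}.$$

*Proof.* The cases $\mu>1/3$ and $n<16$ follow from Theorem 3.1, provided we take $n_0(\mu)\ge16$. We exclude them from now on.

Stage 1 uses at most $n/4$ evaluations. Let $p=P_{F(T)}x_0$ and $y_i=S^i_{z_k,t}z_k$. The identity for the squared norm of a convex combination and Lemma 2.1 give
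$$\|y_{i+1}-p\|^2\le t\|z_k-p\|^2+(1-t)\|y_i-p\|^2-t\|y_{i+1}-z_k\|^2 .$$
Hence $\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\sigma_k$, and $\sum\sigma_k\le R^2$.

By (2.10), $\|y_i-z_k\|\ge\Phi_{z_k,t}(z_k)/4$ for $i>1/t$. These indices have total weight at least $1/2$ in $\sigma_k$, so $\sigma_k\ge\Phi_{z_k,t}(z_k)^2/32$. Since $m\ge nt/16$,
$$t\,\Phi_{\bar z,t}(\bar z)\le23R\sqrt{t/n}.\tag{3.3}$$

(b) For large $n$, the number $t$ depends only on $\mu$, and $t\asymp e^{-4/\mu^2}$. Choose $n_0(\mu)$ so large that also $L(t)^2\le n/2$. The assertion follows from (2.11) and (3.3).

(a) Stage 2a uses at most $4\cdot2^J+1\le n/2+1$ evaluations. Put
$$b_j=2^{-j}\Phi_{v_j,2^{-j}}(v_j),\qquad\omega_j=w(2^{-j})^{-1/2},\qquad\beta_j=\omega_j+e^{-(J-j+1)}.$$
Fix $j\ge2$ and abbreviate $s=2^{-j}$, $v=v_j$, $v'=v_{j-1}$, $\Phi=\Phi_{v,s}$ and $S'=S_{v',2s}$. By (2.9),
$$\Phi(v')\le\beta_j\Phi(v),\qquad\|v'-v\|\le(1+\beta_j)\Phi(v).$$
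With $\lambda=(1-2s)/(1-s)$, we have $1-\lambda\le2s$ and
$$S'x=\lambda S_{v,s}x+(1-\lambda)v'+\lambda s(v'-v).$$
As $\Phi$ is convex and $1$-Lipschitz, (2.9) gives
$$\Phi(S'x)\le(1-2s)\Phi(x)+(1+4\beta_j)b_j .$$
It follows that
$$2s\limsup_{i\to\infty}\|(S')^iv'-v'\|\le(1+4\beta_j)b_j+2s\Phi(v')\le(1+6\beta_j)b_j .$$
By (2.10) for $S'$, the left side is at least $(1-\omega_{j-1})b_{j-1}$. Multiplying these estimates and using $(1-\omega)^{-1}\le e^{2\omega}$ for $0\le\omega\le1/2$, we obtain
$$b_1\le b_J\exp\Big(4+8\sum_{j=1}^J\omega_j\Big).$$

The number $w(2^{-j})$ is affine in $j$. It is at least $0.85\mu^{-2}$ at $j=1$ and is nonnegative at $j=J+1$. Thus $w(2^{-j})\ge0.85\mu^{-2}(J+1-j)/J$, which gives $\sum\omega_j\le2.2\mu J$. Consequently $b_1\lesssim t^{-26\mu}b_J$.

Finally, (2.9) with parameter $1/2$ gives $r(v_1)=2\|v_1-S_{v_1,1/2}v_1\|\le8b_1$. Combine this with (3.3) and $1/t\asymp\min\{n,e^{4/\mu^2}\}$. □

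## 4. Optimality of the rates

**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional, $C=\mathcal H$, $x_0=0$, $0<\mu\le1$, $R>0$ and $n\ge1$. For every algorithm making $n$ queries, possibly randomized, there is a continuous $T:\mathcal H\to K(\mathcal H)$ satisfying (E) and the endpoint condition, with a fixed point of norm at most $R$, such that with probability at least $1/2$*
$$r_n^*\gtrsim R\Big(\frac1n+\sqrt{\frac\mu n}\Big).$$
*There is also a single-valued mapping with these properties for which, with probability at least $1/2$,*
$$r_n^*\gtrsim R\Big(\frac1n+\frac{e^{-2/\mu^2}}{\mu\sqrt n}\Big).$$

The hard mappings have two components. One is a contraction whose fixed point is difficult to locate. The other has a residual that remains large until this point has been located.

Let $\mathcal H_0$ be a separable Hilbert space. Call $G_\theta:\mathcal H_0\to K(\mathcal H_0)$, $\theta\ge0$, an *$(A,B)$-family* if it is continuous in $(\theta,x)$, the mapping $G_0$ is single-valued and fixes $0$, and
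$$\mathfrak h(G_\theta x,G_{\theta'}x')\le\sqrt{\|x-x'\|^2+A^2|\theta-\theta'|^2}+\mu\operatorname{dist}(x,G_\theta x),\tag{4.1}$$
$$\operatorname{dist}(x,G_\theta x)\ge B\theta .\tag{4.2}$$

**Lemma 4.2.** *Given an $(A,B)$-family and an algorithm, there is a mapping with the properties listed in Theorem 4.1 such that, with probability at least $1/2$,*
$$r_n^*\ge\max\Big\{\frac R{3n},\ \frac{BR}{9A\sqrt n}\Big\}.$$
*It is single-valued if the family is.*

*Proof.* Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ with $\mathcal H_1$ infinite-dimensional. Put $\beta=R/\sqrt{2n}$, $\eta=\beta/(8n)$ and $q=1-1/(8n)$. For orthonormal $e_1,\dots,e_{2n}\in\mathcal H_1$, to be chosen, let
$$Uy=\beta e_1+q\sum_{i=1}^{2n-1}(\langle y,e_i\rangle-\eta)_+\,e_{i+1}.$$
This is a $q$-contraction. Its fixed point $p=\sum p_ie_i$ has $p_1=\beta$ and $p_i-2\eta\le p_{i+1}\le p_i$. Thus $\beta/2+\eta\le p_i\le\beta$ and $\|p\|\le R$. Define
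$$\theta(y)=\frac{\min\{\|y-p\|,R/3\}}{A\sqrt{8n}},\qquad T(x,y)=G_{\theta(y)}x\times\{Uy\}.$$
Since $q^2+1/(8n)\le1$, (4.1) and the triangle inequality in $\mathbb R^2$ show that $T$ satisfies (E). The point $(0,p)$ is fixed. Every fixed point has $y=p$, where $T$ is single-valued, so the endpoint condition holds.

Suppose that $\langle y,e_i\rangle\le\eta$ for all $i\ge n$. Then $\|y-p\|\ge\sqrt n\,\beta/2\ge R/3$, so $\theta(y)$ equals its maximum $\theta_*\ge R/(9A\sqrt n)$. Comparing the coordinates of $y$ and $p$ successively also gives
$$\beta/2\le|\langle y-p,e_n\rangle|\le\sum_{i\le n}|\langle y-Uy,e_i\rangle|\le\sqrt n\,\|y-Uy\|.$$
Hence the residual at $(x,y)$ is at least $\max\{R/(3n),B\theta_*\}$, for every $x$.

To choose the vectors, simulate the algorithm as follows. Answer its $j$th query $(x_j,y_j)$ by $G_{\theta_*}x_j\times\{U_jy_j\}$, where $U_j$ is $U$ with the sum restricted to $i<j$. The first $j$ queries then depend only on $e_1,\dots,e_{j-1}$ and the random seed. An orthonormal sequence is weakly null. We may therefore choose $e_1,\dots,e_{2n}$ successively from such a sequence so that
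$$\mathbb P\big(\langle y_j,e_i\rangle>\eta\text{ for some }j\le\min\{i,n\}\big)\le\frac1{4n}\qquad\text{for each }i.$$
With probability at least $1/2$, none of these events occurs. In that case all simulated answers are values of $T$, and the preceding residual bound holds at every query. □

**Lemma 4.3.** *On $\mathbb R^2$ there is an $(A,B)$-family with $B/A\asymp\sqrt\mu$.*

*Proof.* For $v\in\mathbb R^2$, let $\Sigma(v)$ be the unit circle with the open arc of centre $v/\|v\|$ and half-length $\big(\frac1{10}-|\|v\|-1|\big)_+$ removed. Nothing is removed when this number is zero.

The mapping $\Sigma$ is constant outside the annulus $0.9\le\|v\|\le1.1$. Within the annulus, its Hausdorff variation is bounded by the sum of the changes in angle and radius. Hence $\Sigma$ is $2$-Lipschitz. Also $\operatorname{dist}(v,\Sigma(v))\ge1/25$, because either $|\|v\|-1|\ge1/20$ or the removed arc has half-length at least $1/20$.

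Put $\tau=\mu/100$ and
$$G_\theta x=(1-\tau)x+\theta\,\Sigma(\tau x/\theta),\qquad G_0x=\{(1-\tau)x\}.$$
This family is continuous and satisfies (4.2) with $B=1/25$. For fixed $x$, the centre of the arc is fixed and its half-length changes at rate at most $1.1/\theta$. So $\theta\mapsto G_\theta x$ is $3$-Lipschitz.

We claim that
$$\mathfrak h(G_1x,G_1y)\le(1-\tau/2)d+4\tau,\qquad d=\|x-y\|>0.\tag{4.3}$$
Let $d'=(1-\tau)d$. If $d'<1$, then $d<2$ and the Lipschitz bound on $\Sigma$ suffices. Let $d'\ge1$, $\nu=(x-y)/d$ and $e\in\Sigma(\tau x)$. We seek $e'\in\Sigma(\tau y)$ making $\|d'\nu+e-e'\|$ small.

If $e$ or $\nu$ belongs to $\Sigma(\tau y)$, taking that point as $e'$ gives a norm of at most $d'$. Otherwise both lie in the removed arc. Let $e'$ be the endpoint nearest to $e$, and put $\eta=\|e-e'\|\le\min\{1/10,2\tau d\}$. Then
$$2\langle\nu,e-e'\rangle=\|\nu-e'\|^2-\|\nu-e\|^2\le2\eta/5,$$
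and therefore
$$\|d'\nu+e-e'\|^2\le d'^2+\tfrac25d'\eta+\tfrac1{10}\eta\le(d'+\eta/4)^2\le(1-\tau/2)^2d^2 .$$
By symmetry, (4.3) follows.

Since $G_\theta x=\theta G_1(x/\theta)$, we conclude that
$$\mathfrak h(G_\theta x,G_{\theta'}y)\le(1-\tau/2)d+3|\theta-\theta'|+4\tau\theta\le\sqrt{d^2+18|\theta-\theta'|^2/\tau}+\mu B\theta .$$
Thus (4.1) holds with $A=\sqrt{18/\tau}$. □

**Lemma 4.4.** *On $L^2(0,1)$ there is a single-valued $(A,B)$-family with $B/A\asymp\mu^{-1}e^{-2/\mu^2}$.*

*Proof.* It suffices to construct self-mappings of the cone of nonnegative functions. The extension $G_\theta x=G_\theta(x_+)$ preserves (4.1) and (4.2), because $x\mapsto x_+$ is nonexpansive and fixes the cone.

Let $\tau=\exp(-14-4/\mu^2)$. For $x\ge0$ and $\theta\ge0$, write $\bar x=\int_0^1x$ and define
$$\xi=x-\bar x+\sqrt{\bar x^2+\theta^2/\tau},\qquad\rho=\max\{\theta,\tau\|\xi\|\},\qquad a(s)=\Big(\int_0^s\xi^2\Big)^{1/2},$$
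$$v=\xi\sqrt{1+\rho/a},\qquad G_\theta x=(1-2\tau)v,$$
with $v=0$ where $a=0$. Then $v\ge\xi\ge x$ and $G_00=0$. The function $a$ is absolutely continuous and $\xi^2=2aa'$. We have
$$\|\xi\|^2=\|x\|^2+\theta^2/\tau,\qquad\|v\|^2=\|\xi\|^2+2\rho\|\xi\|.\tag{4.4}$$

*The residual.* We show that
$$\|x-G_\theta x\|\ge\sqrt2\,\rho/\mu.\tag{4.5}$$
Assume $\rho>0$ and put $\alpha=\tau\|\xi\|/\rho\in(0,1]$. A change of variable gives
$$\|v-\xi\|^2=\int_0^{\|\xi\|}2\big(\sqrt{a+\rho}-\sqrt a\big)^2da\ge\int_0^{\|\xi\|}\frac{\rho^2\,da}{2(a+\rho)}\ge\frac{\rho^2}2\log\frac\alpha\tau .$$
If $\alpha<1$, then $\rho=\theta$, and (4.4) gives $\|\xi-x\|\ge\|\xi\|-\|x\|\ge\rho/(2\alpha)$. Thus $\|\xi-x\|^2\ge\frac{\rho^2}2\log\frac1\alpha$ for every $\alpha\in(0,1]$. Since $v-\xi$ and $\xi-x$ are nonnegative,
$$\|v-x\|^2\ge\frac{\rho^2}2\log\frac1\tau .$$
By (4.4), $\|v\|^2-\|x\|^2\le3\rho^2/\tau$. Therefore
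$$\|(1-2\tau)v-x\|^2\ge(1-2\tau)\|v-x\|^2-2\tau(\|v\|^2-\|x\|^2)\ge\rho^2\Big(\frac12\log\frac1\tau-7\Big)=\frac{2\rho^2}{\mu^2}.$$
This proves (4.5), and hence (4.2) with $B=\sqrt2/\mu$.

*Two-point estimate.* Take $(x_1,\theta_1)$ and $(x_2,\theta_2)$, numbered so that $\rho_1\le\rho_2$. Put
$$d=\|\xi_1-\xi_2\|,\quad\Delta=|\theta_1-\theta_2|,\quad\epsilon=\rho_2-\rho_1,\quad\bar\rho=\sqrt{\rho_1\rho_2}.$$
The definitions give
$$d^2\le\|x_1-x_2\|^2+\Delta^2/\tau,\qquad\epsilon^2\le\Delta^2+\tau^2d^2.\tag{4.6}$$
Define nonnegative, nondecreasing, absolutely continuous functions $X,Y$ by
$$X(s)^2=\frac12\int_0^s(\xi_1^2+\xi_2^2),\qquad Y(s)^2=\frac12\int_0^s(\xi_1-\xi_2)^2 .$$
Positivity of $\xi_1,\xi_2$ gives $Y\le X$, so
$$\xi_1\xi_2=2XX'-2YY'\ge2X(X'-Y').$$
Where $X>0$, the Cauchy–Schwarz inequality and $a_1a_2\le X^2$ give $v_1v_2\ge\xi_1\xi_2(1+\bar\rho/X)$ almost everywhere. Integrating, we obtain
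$$\langle v_1,v_2\rangle\ge\langle\xi_1,\xi_2\rangle+2\bar\rho\,(X(1)-Y(1))\ge\langle\xi_1,\xi_2\rangle+\bar\rho\big(\|\xi_1\|+\|\xi_2\|-\sqrt2\,d\big).$$
Now use (4.4), $\|\xi_2\|\le\|\xi_1\|+d$, $\|\xi_1\|\le\rho_1/\tau$ and (4.6):
$$\begin{aligned}
\|v_1-v_2\|^2&\le d^2+2(\sqrt{\rho_2}-\sqrt{\rho_1})^2\|\xi_1\|+2(\rho_2-\bar\rho)d+2\sqrt2\,\bar\rho d\\
&\le d^2+\frac{\epsilon^2}{2\tau}+2\sqrt2\,\epsilon d+2\sqrt2\,\rho_1d\\
&\le(1+4\tau)d^2+\frac{2\Delta^2}\tau+2\sqrt2\,\rho_1d .
\end{aligned}$$
This proves continuity. Since $(1-2\tau)^2(1+4\tau)\le1$, it also gives
$$\|G_{\theta_1}x_1-G_{\theta_2}x_2\|\le\sqrt{\|x_1-x_2\|^2+3\Delta^2/\tau}+\sqrt2\,\rho_1 .$$
By (4.5), the last term is at most $\mu$ times either residual. Hence (4.1) holds with $A=\sqrt{3/\tau}$. □

*Proof of Theorem 4.1.* Apply Lemma 4.2 to the families in Lemmas 4.3 and 4.4. □

**Corollary 4.5.** *If $\mathcal H$ is infinite-dimensional and $0<\mu\le1$, then (1.1), (1.2) and (1.3) hold.*

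*Proof.* Combine Theorem 4.1 with Theorems 3.1, 3.2(b) and 3.2(a), respectively. In the limit considered in (1.3), we have $e^{-2/\mu^2}=n^{-2/s+o(1)}$, while $n^{26\mu}$ and $\mu^{-1}$ are $n^{o(1)}$. □

## 5. Application

As in [19], the endpoint condition can be dropped if (E) is imposed on
$$P_Tx=\{u\in Tx:\|x-u\|=\operatorname{dist}(x,Tx)\}.$$

**Corollary 5.1.** *Let $T:C\to K(C)$ have a fixed point, and let $P_T$ satisfy (E) with $0<\mu\le1$. Then (3.1), applied to $P_T$, has the convergence and the residual bound of Theorem 3.1. If $T$ has convex values, the bounds of Theorem 3.2 are attainable as well.*

*Proof.* The mapping $P_T$ is compact-valued and satisfies the endpoint condition. It has the same residual and the same fixed points as $T$. It is single-valued when the values of $T$ are convex. □

Next consider the variational inequality for $V:C\to\mathcal H$: find $p\in C$ with $\langle Vp,y-p\rangle\ge0$ for all $y\in C$. For $\lambda>0$, its natural residual is $g(x)=\lambda^{-1}\|x-P_C(x-\lambda Vx)\|$. We allow cocoercivity to fail in proportion to this residual.

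**Corollary 5.2.** *Suppose that the variational inequality has a solution within distance $R$ of $x_0\in C$, and that for some $0<\mu\le1$*
$$\langle Vx-Vy,x-y\rangle\ge\frac\lambda2\|Vx-Vy\|^2-\mu\,g(x)\|x-y\|,\qquad x,y\in C.$$
*For $n\ge n_0(\mu)$, at most $n$ evaluations of $V$ suffice to find $x\in C$ with*
$$g(x)\lesssim\frac{R\,e^{-2/\mu^2}}{\lambda\mu\sqrt n}.$$

*Proof.* The solutions are the fixed points of $Tx=P_C(x-\lambda Vx)$. The hypothesis gives $\|Tx-Ty\|^2\le\|x-y\|^2+2\mu\,r(x)\|x-y\|$, which implies (E). Apply Theorem 3.2(b). □

**Remark 5.3.** The problem in [19] contains ours as the case of one mapping and the zero bifunction. Theorem 4.1 therefore limits every method for that problem which accesses the mapping through its values. Our upper bounds concern one mapping.

The threshold $n_0(\mu)$ produced by the proof is very large. Below it, our single-valued bounds differ by a factor of order at most $\min\{n,e^{4/\mu^2}\}^{26\mu}$. This determines the exponent in (1.3), but not the exact order for every $n$.
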